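# A Threshold Theorem for Power System State Estimation Under a Constant Rate of Bad Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—Suppose that each meter of a power network is compromised independently with probability $p$. An adversary chooses the compromised readings, and the others are exact. This paper determines when each bus can be recovered with high probability at a rate $p$ that does not shrink with the network size. It treats systems in which each meter involves boundedly many buses and observability is decided by a matrix. These include arbitrary SCADA placements near almost every operating point, admittance readings of flows and injections at almost all states, and line flows with known voltage magnitudes and angle ranges. A constant rate of bad data is tolerable if and only if every bus stays observable, with probability bounded away from zero, when meters are lost at some constant rate. In that case, for any $\eta>0$ and small $p$, the optimal failure probability at a bus lies between its probabilities of being unobservable at loss rates $p$ and $(2+\eta)\sqrt p$. The constant 2 is best possible. For line flows, an $\ell_1$ linear program attains the upper bound. In the other models, the estimator is not known to be efficient. The key step is a converse to the Peierls argument for sparse matrices over any field, which was previously known for graphs.**

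***Index Terms*—Bad data analysis, critical tuples, least-absolute-value estimator, observability, percolation.**

## I. Introduction

Power system state estimation (PSSE) has had to cope with wrong readings since its introduction by Schweppe *et al.* [2]. A reading that is *lost* poses a question of observability, which a rank computation answers [3]. A reading that is *bad* is more troublesome, because the operator does not know which reading it is.

As a grid grows, the number of bad readings grows with it, while the number of meters around each bus stays bounded. Some buses then have all their meters compromised, and exact recovery of the entire state is out of reach. What can be hoped for is containment: each bus should be recovered with a probability close to one, however large the network.

Wang, Zhu, Giannakis, and Sun [1] converted power flows into rank-one measurements and minimized an $\ell_1$ misfit. They proposed their method for a constant random portion of adversarial readings, and tested it with 5% outliers. Their guarantee, however, rests on a stability condition that is assumed rather than derived from the network. This leaves a basic question open: which networks admit *any* estimator that withstands a constant rate of bad data?

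### A. Related Work

The $\ell_1$ criterion was advocated for bad data rejection in [4], and the role of local redundancy was emphasized in [5]. Worst-case attacks are governed by the smallest sets of meters whose removal destroys observability, known as critical tuples [6], [7]. Jin *et al.* [8] gave line-by-line sufficient conditions under which a convex estimator confines an attack to its zone. They also observed that injection meters weaken this defense. A constant fraction of outliers can be tolerated in phase retrieval with dense random measurement vectors [9], but power measurements are sparse and fixed.

For errors at random locations, the standard tool is a Peierls argument, as in [10]. One bounds the number of critical tuples of size $k$ by $B^k$ and takes a union bound. Such counts usually come from lattice geometry. Easo, Severo, and Tassion [11] proved a converse for graphs: if every vertex percolates with probability bounded below, then the number of minimal cutsets grows at most exponentially. This is the closest earlier result. Its proof uses graph connectivity, which describes flow meters but not injections.

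In coding theory, performance under erasures has been used to bound weight distributions of binary codes and to deduce block decoding from random errors [12], [13]. The decoding results need a growing minimum distance, which power networks lack. Bounds on near-minimum circuits, such as [14], concern regular matroids and depend on the size of the system.

### B. This Paper

We assume that each meter involves boundedly many buses and that observability is decided by a matrix (Definition 1). We call the system *resilient* if every bus stays observable with probability bounded below under some constant loss rate. The results for resilient systems are as follows, with constants independent of the network size.

1) At small loss rates, the union bound over critical tuples is tight up to an arbitrarily small relative change of the rate. In particular, each bus has at most $B^k$ critical tuples of size $k$. This holds over every field (Theorem 1).

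2) When the uncompromised readings are exact, bad data at a small rate $p$ are no more harmful than losses at rate $(2+\eta)\sqrt p$ (Theorem 2). Resilience is also necessary for tolerating a constant rate of bad data (Corollary 1).

3) For the magnitude and flow measurements of [1], with known angle ranges, a linear program attains the same bound (Theorem 3).

For flow meters, the exponential count is essentially the theorem of [11]. The extension to all sparse matrices and the sharp constant are new.

Section II formulates the problem, and Section III counts critical tuples. Sections IV and V give the recovery guarantees. Section VI shows that the hypotheses and the constant 2 are needed, and Section VII concludes.

*Notation:* An *$r$-random subset* contains each element independently with probability $r$. Its law and expectation are denoted by $\mathbb P_r$ and $\mathbb E_r$. The restriction of a vector $\mathbf u$ to a set $U$ of coordinates is $\mathbf u_U$. Logarithms are natural.

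## II. System Modeling and Problem Formulation

### A. System Modeling

Consider buses $0,1,\dots,N$, each with at most $\Delta$ neighbors. Bus $0$ is the reference, with known voltage $v_0=1$. A *measurement system* consists of a nonempty set $\mathcal V$ of admissible states $\mathbf v=(v_1,\dots,v_N)$ and finitely many meters $m\in\mathcal M$ with readings $f_m(\mathbf v)$.

A set $T\subseteq\mathcal M$ *hides* bus $n$ at $\mathbf v$ if some $\mathbf w\in\mathcal V$ has $w_n\ne v_n$ and $f_m(\mathbf w)=f_m(\mathbf v)$ for all $m\notin T$.

The linear counterpart is as follows. Let $\mathbf H$ be a matrix over a field $\mathbb F$, with rows $\mathbf h_m$, $m\in\mathcal M$. Its column set $J$ is partitioned into blocks $J_1,\dots,J_N$ of one or two columns each. Define

$$\mathcal K(T):=\{\mathbf u\in\mathbb F^J:\ \mathbf h_m\mathbf u=0\ \text{ for all } m\notin T\}.\tag{1}$$

We say that $T$ *hides $n$ for $\mathbf H$* if some $\mathbf u\in\mathcal K(T)$ has $\mathbf u_{J_n}\neq\mathbf 0$.

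*Definition 1:* A system is *$s$-regular* if there is such a matrix $\mathbf H$, with at most $s$ nonzero entries per row, that has the following property. For all $\mathbf v\in\mathcal V$, $T$, and $n$, the set $T$ hides $n$ at $\mathbf v$ exactly when it hides $n$ for $\mathbf H$.

Sparse linear models, such as the dc model, are regular by definition. We consider three ac models, with arbitrary line parameters.

**M1) Arbitrary placement, local.** Each meter reads a squared voltage magnitude, an active or reactive flow, or an active or reactive injection. The set $\mathcal V$ is a neighborhood of an operating point $\mathbf v^*\in\mathbb C^N$.

**M2) Admittance readings, global.** Meter $m$ sits at a bus $n(m)$. It measures $V=|v_{n(m)}|^2$ and the complex power $P+jQ$ of a flow or an injection. If $\mathbf a_m\tilde{\mathbf v}$ is the corresponding current, where $\tilde{\mathbf v}:=(v_0,\mathbf v)$, its reading is taken to be

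$$f_m(\mathbf v):=\frac{P-jQ}{V}=\frac{\mathbf a_m\tilde{\mathbf v}}{v_{n(m)}}.\tag{2}$$

This representation is familiar from equivalent-circuit estimators [15].

**M3) Flows with known magnitudes.** As in [1], the nonzero voltage magnitudes are available, and each meter reads an active or reactive flow on a line $(n,n')$. The flow, like its rank-one transform in [1], is a nonconstant sinusoid in the angle difference $\theta_n-\theta_{n'}$. We assume that this difference lies in a known open interval on which the sinusoid is strictly monotone. The states are the vectors $\boldsymbol\theta\in\mathbb R^N$ satisfying these constraints, with $\theta_0=0$.

*Proposition 1 (Regularity):*

1) For almost every $\mathbf v^*$, model M1 is $2(\Delta+1)$-regular on some open neighborhood of $\mathbf v^*$.

2) Model M2 is $(\Delta+1)$-regular on an open subset of $\mathbb C^N$ whose complement has measure zero.

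3) Model M3 is $2$-regular, with $\mathbf H$ the reduced incidence matrix of the multigraph of meters.

The proof is given in Appendix A. The neighborhood in M1 depends on the network, and we do not bound its size.

### B. Lost Data and Bad Data

Fix a regular system. A *critical tuple of bus $n$* is an inclusion-minimal set that hides $n$. Let $\mathcal C_n$ be the family of these tuples, and $d_n$ their smallest size. The effect of lost data is measured by

$$\pi_n(r):=\mathbb P_r(T\text{ hides }n).\tag{3}$$

For bad data, let $F$ be a $p$-random subset of $\mathcal M$. An adversary who knows $\mathbf v$, $F$, and the estimator presents any data $\mathbf z$ with $z_m=f_m(\mathbf v)$ for $m\notin F$. An estimator $\hat v_n(\cdot)$ *fails on* $(\mathbf v,F)$ if $\hat v_n(\mathbf z)\ne v_n$ for some such $\mathbf z$. The optimal failure probability is

$$R_n(p):=\inf_{\hat v_n}\ \sup_{\mathbf v\in\mathcal V}\ \mathbb P_p\big(\hat v_n\text{ fails on }(\mathbf v,F)\big).\tag{4}$$

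The quantity $\pi_n$ can be estimated by sampling and rank computations. Our goal is to control $R_n$ in terms of it.

## III. Counting Critical Tuples

This section concerns only a matrix $\mathbf H$, over any field, with at most $s$ nonzero entries per row.

*Condition 1 (Resilience):* There are constants $q,\beta\in(0,1)$ such that $\pi_n(q)\le1-\beta$ for every bus $n$.

*Theorem 1 (Converse Peierls inequality):* For every $\gamma\in(0,1)$, there is $r_0=r_0(s,q,\beta,\gamma)>0$ such that, under Condition 1,

$$\sum_{C\in\mathcal C_n}(\gamma r)^{|C|}\ \le\ \pi_n(r)\ \le\ \sum_{C\in\mathcal C_n}r^{|C|}\tag{5}$$

for all $n$ and all $r\le r_0$. In particular, each bus has at most $(\gamma r_0)^{-k}$ critical tuples of size $k$.

The right inequality is the union bound. For the left one, we follow [11] in attaching disjoint events to the tuples. The difficulty is to show that the event attached to $C$ has probability at least exponential in $|C|$, although it may depend on the whole network.

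### A. Two Lemmas

Fix the constants

$$\delta:=\frac1{10s},\quad t:=\Big\lceil\frac{\log(10s)}{\beta}\Big\rceil,\quad r_1:=\frac{q^t}2,\quad L:=\frac{18}{\log(1/\gamma)},\quad r_0:=e\Big(\frac{r_1}{e}\Big)^{\exp(L)}.\tag{6}$$

A $q^t$-random set is the intersection of $t$ independent $q$-random sets. If the intersection hides $n$, so does each of them. Hence

$$\pi_n(2r_1)\le(1-\beta)^t\le\delta\quad\text{for all }n.\tag{7}$$

Condition 1 also implies that $\mathcal K(\emptyset)=\{\mathbf 0\}$.

Now fix $C\in\mathcal C_n$, and let $\mathcal K_0$ be the proper subspace of $\mathcal K(C)$ on which $\mathbf u_{J_n}=\mathbf 0$. For $m\in C$, the space $\mathcal K(C\setminus\{m\})$ has codimension at most one in $\mathcal K(C)$. It lies in $\mathcal K_0$ by minimality of $C$, so it equals $\mathcal K_0$. Every row therefore vanishes on $\mathcal K_0$, which forces $\mathcal K_0=\{\mathbf 0\}$. Thus $\mathcal K(C)$ is spanned by a single vector $\mathbf u^C$, and $\mathbf u^C_{J_n}\ne\mathbf 0$.

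Define

$$\mathbf G\mathbf u:=\big(\mathbf u_{J_n},(\mathbf h_m\mathbf u)_{m\in C}\big),\qquad \mathcal A(T):=\mathbf G\,\mathcal K(C\cup T)\quad\text{for }T\subseteq\mathcal M\setminus C.\tag{8}$$

The space $\mathcal A(T)$ records the ambiguity at bus $n$ and on the meters in $C$ when $T$ is lost as well. It increases with $T$ and always contains $\mathbf G\mathbf u^C\neq\mathbf 0$. The first lemma says that no fixed subspace avoiding this vector is almost entirely ambiguous.

*Lemma 1:* Let $\Lambda$ be a subspace of the target space of $\mathbf G$ with $\mathbf G\mathbf u^C\notin\Lambda$. Under Condition 1,

$$\mathbb E_r\dim\big(\mathcal A(T)\cap\Lambda\big)\le\tfrac89\dim\Lambda\quad\text{for all }r\le r_1.\tag{9}$$

The second lemma converts such bounds on the mean into a bound on the probability of having no ambiguity.

*Lemma 2:* Let $\mathcal A$ be any increasing map from the subsets of a finite set to the subspaces of a finite-dimensional space. If (9) holds for every subspace $\Lambda$ of $\Lambda_0$, then

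$$\mathbb P_r\big(\mathcal A(T)\cap\Lambda_0=\{\mathbf 0\}\big)\ge e^{-9\dim\Lambda_0/L}\quad\text{for all }r\le r_0.\tag{10}$$

The lemmas are proved in Appendices B and C.

### B. Proof of Theorem 1

Let $\Lambda_0$ be a complement of the line spanned by $\mathbf G\mathbf u^C$ in the target space of $\mathbf G$. Then $\dim\Lambda_0\le|C|+1\le2|C|$. For an $r$-random $T\subseteq\mathcal M$, consider the event

$$\mathcal E_C:=\big\{C\subseteq T\ \text{ and }\ \mathcal A(T\setminus C)\cap\Lambda_0=\{\mathbf 0\}\big\}.$$

Its two requirements are independent. By Lemmas 1 and 2,

$$\mathbb P_r(\mathcal E_C)\ge r^{|C|}e^{-18|C|/L}=(\gamma r)^{|C|}.$$

On $\mathcal E_C$, the set $T$ hides $n$. It remains to show that these events are disjoint, which we do by recovering $C$ from $T$.

On $\mathcal E_C$, the space $\mathbf G\mathcal K(T)$ is exactly the line spanned by $\mathbf G\mathbf u^C$. Let $\mathcal K_0(T):=\{\mathbf u\in\mathcal K(T):\mathbf u_{J_n}=\mathbf 0\}$. Since $\mathbf u^C_{J_n}\neq\mathbf 0$, the map $\mathbf G$ vanishes on $\mathcal K_0(T)$, and

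$$\mathcal K(T)=\mathcal K_0(T)\oplus\operatorname{span}(\mathbf u^C).$$

For $m\in C$, the row $\mathbf h_m$ vanishes on $\mathcal K_0(T)$. It does not vanish on $\mathbf u^C$, by minimality of $C$. For $m\notin C$, the row does vanish on $\mathbf u^C$. Consequently,

$$C=\{m:\ \mathbf h_m\text{ vanishes on }\mathcal K_0(T)\text{ but not on }\mathcal K(T)\}.$$

The right side depends only on $T$ and $n$. Summing $\mathbb P_r(\mathcal E_C)$ over $C\in\mathcal C_n$ gives (5). ■

## IV. Exact Recovery and the Threshold Theorem

*Theorem 2 (Bad data versus lost data):* Every $s$-regular system satisfies

$$R_n(p)\ge\max\big\{\pi_n(p),\ p^{\lceil d_n/2\rceil}\big\}.\tag{11}$$

Suppose that Condition 1 holds, and let $\eta>0$. There are $\kappa=\kappa(s,q,\beta)$ and $p_0=p_0(s,q,\beta,\eta)>0$ such that, for every bus $n$,

$$R_n(p)\le(\kappa p)^{\lceil d_n/2\rceil}\quad\text{for all }p,\tag{12}$$

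$$R_n(p)\le\pi_n\big((2+\eta)\sqrt p\big)\quad\text{for }p\le p_0.\tag{13}$$

*Proof:* We begin with (11). An estimator that errs on the clean data of some state fails at that state with probability one. Otherwise, whenever $F$ hides $n$, the adversary can present the clean data of a state $\mathbf w$ with $w_n\ne v_n$. Hence $R_n(p)\ge\pi_n(p)$.

Next, take $C\in\mathcal C_n$ of size $d_n$, and states $\mathbf v,\mathbf w$ with $v_n\neq w_n$ whose readings agree outside $C$. Split $C$ into sets $C_1,C_2$ of size at most $\lceil d_n/2\rceil$. Let $\mathbf z$ equal the readings of $\mathbf w$ on $C_1$ and those of $\mathbf v$ elsewhere. These data can arise from $\mathbf v$ when $C_1\subseteq F$, and from $\mathbf w$ when $C_2\subseteq F$. The estimator is wrong in one of the two cases, which proves (11).

For the upper bounds, call a set of meters *$n$-light* if it contains fewer than half the elements of every $C\in\mathcal C_n$. Use the following estimator:

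$$\text{find }\mathbf x\in\mathcal V\text{ such that }\{m:f_m(\mathbf x)\ne z_m\}\text{ is }n\text{-light, and output }x_n.\tag{14}$$

The output is arbitrary if no such $\mathbf x$ exists.

If $F$ is $n$-light, then $\mathbf v$ is feasible in (14). The readings of any feasible $\mathbf x$ differ from those of $\mathbf v$ only within a union of two $n$-light sets. This union contains no critical tuple of $n$, so $x_n=v_n$. A union bound now gives

$$R_n(p)\le\mathbb P_p(F\text{ is not }n\text{-light})\le\sum_{C\in\mathcal C_n}2^{|C|}p^{\lceil|C|/2\rceil}.\tag{15}$$

The last sum is at most $\sum_C(2\sqrt p)^{|C|}$. Applying (5) with $\gamma=2/(2+\eta)$ and $r=(2+\eta)\sqrt p$ yields (13), with $p_0=r_0^2/(2+\eta)^2$.

Finally, Theorem 1 with $\gamma=1/2$ gives at most $B^k$ tuples of size $k$, where $B:=2/r_0$. Also $d_n\geq1$. If $4B^2p\le1/2$, grouping the sizes $2i-1$ and $2i$ bounds the sum in (15) by

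$$\sum_{i\ge\lceil d_n/2\rceil}2(4B^2p)^i\le(16B^2p)^{\lceil d_n/2\rceil}.$$

Otherwise $16B^2p>1$, and there is nothing to prove. Thus (12) holds with $\kappa=16B^2$. ■

*Corollary 1 (Threshold theorem):* Consider any family of $s$-regular systems with a common $s$. The following are equivalent, where all suprema and constants are uniform over the systems and their buses.

1) For some $q\in(0,1)$, $\sup\pi_n(q)<1$.

2) No critical tuple is empty, and for some $B\ge1$, each bus has at most $B^k$ critical tuples of size $k$, for all $k$.

3) For some $\kappa$, $\sup R_n(p)\le\kappa p$ for all $p$.

4) For some $p\in(0,1)$, $\sup R_n(p)<1$.

*Proof:* Theorem 1 gives 1) ⇒ 2), and the proof of (12) gives 2) ⇒ 3). The implication 3) ⇒ 4) is immediate, and (11) gives 4) ⇒ 1). ■

Three remarks help to interpret these results.

*Remark 1 (Containment):* Under Condition 1, $R_n(p)$ lies between $p^{\lceil d_n/2\rceil}$ and $(\kappa p)^{\lceil d_n/2\rceil}$. The risk at a bus is thus set by its smallest critical tuple, whatever happens elsewhere in the grid. If (14) is run at every bus, the expected fraction of wrong buses is at most $\kappa p$.

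*Remark 2 (Dependent failures):* The upper bounds use only that $\mathbb P(Z\subseteq F)\le p^{|Z|}$ for all $Z\subseteq\mathcal M$. They therefore hold for every random set $F$ with this property.

*Remark 3 (Raw data in M2):* The upper bounds also hold when the estimator receives the raw triples $(V,P,Q)$ and the adversary controls the whole triple of a compromised meter. The lower bounds in M2 concern estimators that use only the ratios (2).

## V. An $\ell_1$ Solver for Flow Measurements

The estimator (14) is combinatorial. In model M3, one linear program can replace it at all buses simultaneously.

For a meter $m$ on the line $(a,b)$, invert the sinusoid on its known interval, clipping readings that are out of range. Write the result as

$$y_m=\theta_a-\theta_b+\epsilon_m\quad\text{for }m\notin F,$$

where $\epsilon_m$ accounts for any noise. For $m\in F$, the value $y_m$ is arbitrary. With $x_0:=0$, solve

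$$\underset{\mathbf x\in\mathbb R^N}{\text{minimize}}\ \sum_{m=(a,b)}\big|y_m-(x_a-x_b)\big|.\tag{16}$$

*Theorem 3:* Consider model M3 under Condition 1. If $F$ is $n$-light, then every minimizer $\hat{\boldsymbol\theta}$ of (16) satisfies

$$|\hat\theta_n-\theta_n|\le\sum_{m\notin F}|\epsilon_m|.\tag{17}$$

The probability that $F$ is not $n$-light obeys the bounds (12) and (13). In particular, when the uncompromised readings are exact, (16) attains both bounds at every bus.

*Proof:* The probability bounds were established through (15). To prove (17), let $\mathbf u:=\hat{\boldsymbol\theta}-\boldsymbol\theta$ and $u_0:=0$. By symmetry, assume $u_n>0$. The multigraph of meters is connected, by Condition 1.

Fix $\tau\in(0,u_n)$. Let $S_0$ be the component of $n$ in the subgraph induced by $\{a:u_a>\tau\}$. Delete $S_0$ from the multigraph, and let $S$ be the set of all buses outside the resulting component of bus $0$. Both $S$ and its complement are connected, so the meters between them form a critical tuple of $n$. Each of these meters joins some $a\in S_0$ to some $b$ with $u_b\le\tau<u_a$.

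Suppose that every uncompromised meter in this tuple had $u_a-u_b>|\epsilon_m|$. Lowering $\hat{\boldsymbol\theta}$ on $S$ by a small $\alpha>0$ would decrease each of their terms in (16) by $\alpha$. Each compromised term in the tuple would increase by at most $\alpha$. Since $F$ is $n$-light, this contradicts optimality.

Hence some meter $m\notin F$, with endpoints $a$ and $b$, has $\tau\in[u_b,u_a]$ and $u_a-u_b\le|\epsilon_m|$. Such intervals cover $(0,u_n)$, and each meter contributes at most one. This proves (17). ■

*Remark 4 (Bad voltage meters):* Suppose that the voltage meters are also compromised independently with probability $p\le1/3$, and that each bus is an endpoint of at most $D$ metered flows. Put a flow in $F$ if its own meter, or the voltage meter at either endpoint, is compromised. Any set $Z$ of flows contains at least $|Z|/(2D)$ flows with disjoint endpoints. Therefore $\mathbb P(Z\subseteq F)\le(3p)^{|Z|/(2D)}$. By Remark 2, Theorem 3 holds with $p$ replaced by $(3p)^{1/(2D)}$.

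## VI. Examples

### A. Meshed and Radial Networks

In model M3, square grids with every line metered satisfy item 2) of Corollary 1, by the usual count of cycles in the dual graph. They therefore tolerate a constant rate of bad data.

Radial networks of growing depth, with at most $D$ meters per line, do not. A bus at depth $\ell$ has $R_n(p)\ge\pi_n(p)\ge1-(1-p^D)^\ell$.

### B. The Constant 2 Is Optimal

Join a single bus to the reference by $k$ metered lines, with $k$ even. Then $\pi_1(r)=r^k$, and Condition 1 holds for any given $q,\beta$ once $k$ is large.

Fix two states. Consider the $\binom{k}{k/2}$ data vectors that take half of their entries from each. Any estimator is wrong for one of the two states on at least half of these vectors. Thus

$$R_1(p)\ge\frac12\binom{k}{k/2}\big(p(1-p)\big)^{k/2}.$$

The $k$th root of the right side tends to $2\sqrt{p(1-p)}$. No constant below 2 can therefore replace $2+\eta$ in (13).

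### C. Both Hypotheses Are Needed

Tolerance of losses at one bus does not imply tolerance of bad data at that bus. In model M3, join bus $n$ to the reference by $k=\lceil\ell(1-q)^{-\ell}\rceil$ internally disjoint paths, each with $\ell$ metered lines. Then $\pi_n(q)\le e^{-\ell}$, but bus $n$ has $\ell^k$ critical tuples of size $k$. We claim that

$$R_n(p)\ge\tfrac12\quad\text{whenever }(1-p)^\ell\le\tfrac12.$$

A $p$-random set meets each path with probability at least $1/2$. We can thus couple two $p$-random sets $F,F'$, path by path, so that their union meets every path. Choose one line of $F\cup F'$ on each path. Let $\mathbf u$ be the indicator vector of the buses on the side of $n$.

Independently, draw $\boldsymbol\theta$ uniformly from the points of $\alpha\mathbb Z^N$ in a fixed closed cube inside $\mathcal V$, where $\alpha>0$ is small. Put $\boldsymbol\theta':=\boldsymbol\theta+\alpha\mathbf u$. A single data vector is consistent with both $(\boldsymbol\theta,F)$ and $(\boldsymbol\theta',F')$, so any estimator fails on one of these pairs. As $\alpha\to0$, the total variation distance between their laws tends to zero. The claim follows.

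Thus Condition 1 cannot be imposed at the target bus alone. Sparsity cannot be dropped either. In the same example, take as coordinates $\theta_n$ and the angle differences on the first $\ell-1$ lines of each path. Every coordinate is now hidden with probability at most $\max\{q,e^{-\ell}\}$, so Condition 1 holds uniformly in $\ell$. However, $s=\ell$, and $R_n$ is unchanged.

## VII. Conclusion

For regular measurement systems of bounded sparsity, a constant rate of randomly located adversarial readings can be tolerated exactly when a constant rate of lost readings can. The proof rests on a converse Peierls inequality for sparse matrices over any field. For flows with known magnitudes and angle ranges, an $\ell_1$ linear program attains the resulting guarantee.

The constants in (6) are independent of the network size but numerically very conservative. Two questions remain open: whether a polynomial-time estimator attains (12) when injection meters are essential, and whether the local guarantee in M1 can be made global.

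## Appendix

### A. Proof of Proposition 1

*Model M1.* Regard the readings as polynomials in $2N$ real variables. For each $T$ and $n$, consider the two maps

$$(f_m)_{m\notin T}\qquad\text{and}\qquad\big((f_m)_{m\notin T},\,\Re(v_n),\,\Im(v_n)\big).$$

For almost every $\mathbf v^*$, the Jacobians of all these maps attain their maximal ranks at $\mathbf v^*$, and so have constant rank nearby. Let $\mathbf H$ be the Jacobian of all readings at $\mathbf v^*$. Its rows have at most $2(\Delta+1)$ nonzero entries. Moreover, $T$ hides $n$ for $\mathbf H$ exactly when the ranks of the two maps differ.

By the constant rank theorem, $\mathbf v^*$ has a neighborhood in which the fibers of the first map are connected manifolds. If the ranks agree, $v_n$ is constant on each fiber. If they differ, the fiber through each nearby point has a tangent vector that changes $v_n$. Take $\mathcal V$ to be the intersection of these finitely many open neighborhoods.

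*Model M2.* For $\mathbf v$ with nonzero entries, let $\mathbf h_m(\mathbf v)$ be the row $\mathbf a_m-f_m(\mathbf v)\mathbf e_{n(m)}^{\mathcal T}$ with its reference entry deleted. Here $\mathbf e_n$ is the $n$th canonical vector. This row has at most $\Delta+1$ nonzero entries. For $\mathbf w$ with nonzero entries, (2) gives

$$f_m(\mathbf w)=f_m(\mathbf v)\iff\mathbf h_m(\mathbf v)(\mathbf w-\mathbf v)=0.\tag{18}$$

The minors of the resulting matrix $\mathbf H(\mathbf v)$ are rational functions of $\mathbf v$. Let $\mathcal V$ consist of the states with nonzero entries at which no minor vanishes, except those that vanish identically. This set is open, and its complement has measure zero.

Whether $T$ hides $n$ for $\mathbf H(\mathbf v)$ depends only on ranks of submatrices, so the answer is the same throughout $\mathcal V$. If it does not, (18) shows that $T$ does not hide $n$ at $\mathbf v$. If it does, with witness $\mathbf u$, then $\mathbf w=\mathbf v+\alpha\mathbf u$ is a witness in $\mathcal V$ for small $\alpha\neq0$.

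*Model M3.* By strict monotonicity, two admissible states give the same reading exactly when they have the same angle difference on that line. The set $\mathcal V$ is open, so the preceding argument applies with the reduced incidence matrix. ■

### B. Proof of Lemma 1

We show that if $\Lambda$ were almost entirely ambiguous, the random kernels could be corrected to a single deterministic kernel vector. For $\dim\Lambda=1$, this is plurality decoding in the manner of [16]. In higher dimensions, the plurality value is replaced by a median subspace. The compatibility of these medians adapts the uniqueness argument for Harder–Narasimhan filtrations [17].

Let $k:=\dim\Lambda$, and suppose that (9) fails for some $r\le r_1$. Let $T$ be an $r$-random subset of $\mathcal M\setminus C$. For a set of columns $U\subseteq J$, define the random subspace

$$K_U:=\{(\mathbf G\mathbf u,\mathbf u_U):\ \mathbf u\in\mathcal K(C\cup T),\ \mathbf G\mathbf u\in\Lambda\}\subseteq\Lambda\times\mathbb F^U.$$

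For $U\subseteq U'$, let $P_U$ denote the projection of $\Lambda\times\mathbb F^{U'}$ onto $\Lambda\times\mathbb F^U$. Then $P_UK_{U'}=K_U$. Since $K_\emptyset=\mathcal A(T)\cap\Lambda$, we have

$$\mathbb E\dim K_U>8k/9\quad\text{for all }U.\tag{19}$$

Define the distance between two subspaces by

$$d(X,Y):=\dim\frac{X+Y}{X}+\dim\frac{X+Y}{Y}=\dim X+\dim Y-2\dim(X\cap Y).$$

The first expression shows that linear maps do not increase $d$. For a deterministic subspace $W\subseteq\Lambda\times\mathbb F^U$, put

$$g_U(W):=\mathbb E\dim(K_U\cap W),$$

$$c_U(W):=\mathbb E\,d(K_U,W)=\mathbb E\dim K_U+\dim W-2g_U(W).$$

These functions take finitely many values. Let $\varphi(U)$ be the minimum of $c_U$, and let $W_U$ be a minimizer of largest dimension.

We will use one elementary inequality twice. Let $U\subseteq U'$, and take subspaces $W\subseteq\Lambda\times\mathbb F^{U'}$ and $Y\subseteq\Lambda\times\mathbb F^U$. With $W^0:=W\cap P_U^{-1}(Y)$,

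$$\dim\frac{W}{W^0}=\dim\frac{Y+P_UW}{Y},\qquad g_U(Y+P_UW)-g_U(Y)\ge g_{U'}(W)-g_{U'}(W^0).\tag{20}$$

Indeed, $P_U$ induces an isomorphism between the two quotients. It also induces a map from $K_{U'}\cap W$ to $\big(K_U\cap(Y+P_UW)\big)/(K_U\cap Y)$, whose kernel is $K_{U'}\cap W^0$.

*Step 1: Choosing a set of columns.* Let $T'$ be an independent copy of $T$, with corresponding spaces $K'_U$. If $(\mathbf 0,\mathbf y)\in K_U+K'_U$, then $\mathbf y=\mathbf u_U$ for some $\mathbf u\in\mathcal K(C\cup T\cup T')$ with $\mathbf G\mathbf u=\mathbf 0$. Since $\mathbf G$ includes the rows in $C$, this vector lies in $\mathcal K(T\cup T')$. It is therefore supported on buses hidden by $T\cup T'$.

By (7), each bus is hidden by $T\cup T'$ with probability at most $\delta$. Hence $\mathbb E\dim(K_U+K'_U)\le k+\delta|U|$. Together with (19), this gives

$$\varphi(U)\le\mathbb E\,d(K_U,K'_U)<2k/9+2\delta|U|.\tag{21}$$

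From now on, fix $U$ to be a maximizer of $\varphi(U)-4\delta|U|$. Comparing with the empty set gives $\varphi(U)\ge4\delta|U|$. Then (21) yields $\delta|U|<k/9$, and so

$$\mathbb E\,d(K_U,K'_U)<4k/9.\tag{22}$$

Maximality also gives

$$\varphi(U')\le\varphi(U)+4\delta|U'\setminus U|\quad\text{for all }U'\supseteq U.\tag{23}$$

*Step 2: A nonzero core.* Let $X$ maximize $g_U(X)-\frac34\dim X$. Evaluating this objective at the random space $K'_U$ and averaging, we obtain

$$\mathbb E\dim(K_U\cap K'_U)-\tfrac34\mathbb E\dim K'_U=\tfrac14\mathbb E\dim K_U-\tfrac12\mathbb E\,d(K_U,K'_U)>0$$

by (19) and (22). Hence $X\ne\{\mathbf 0\}$.

*Step 3: The core lifts.* We claim that $X\subseteq P_UW_{U'}$ whenever $U'\supseteq U$ and $|U'\setminus U|\le s$.

Put $Y:=P_UW_{U'}$. Projections do not increase $d$, so (23) gives

$$c_U(Y)\le\varphi(U')\le\varphi(U)+2/5.$$

Let $i:=\dim((X+Y)/Y)$. Apply (20) with both column sets equal to $U$, and use the optimality of $X$. This gives

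$$g_U(X+Y)-g_U(Y)\ge g_U(X)-g_U(X\cap Y)\ge3i/4.$$

Therefore $\varphi(U)\le c_U(X+Y)\le c_U(Y)-i/2$. It follows that $i\le4/5$, so $i=0$.

*Step 4: The medians are compatible.* We claim that $P_{U_1}W_{U_2}\subseteq W_{U_1}$ whenever $U_1\subseteq U_2$.

Apply (20) with $W=W_{U_2}$ and $Y=W_{U_1}$, and let $i:=\dim(W/W^0)$. Since $c_{U_2}(W)\le c_{U_2}(W^0)$, we have $g_{U_2}(W)-g_{U_2}(W^0)\ge i/2$. Hence

$$c_{U_1}(Y+P_{U_1}W)\le c_{U_1}(Y).$$

As $Y$ is a minimizer of largest dimension, $i=0$.

*Step 5: Lifts to one more column are unique.* Let $j\notin U$ and $W:=W_{U\cup\{j\}}$. We claim that $P_U$ is injective on $W$.

Otherwise, $W$ contains the vector $\mathbf e$ that equals $1$ in column $j$ and vanishes elsewhere. As in Step 1, $\mathbf e\in K_{U\cup\{j\}}$ implies that $T$ hides the bus of column $j$. This has probability at most $\delta$. When $\mathbf e\notin K_{U\cup\{j\}}$, the projection preserves the dimension of $K_{U\cup\{j\}}$, and lowers the dimensions of $W$ and $K_{U\cup\{j\}}+W$ by one. In that case,

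$$d(K_{U\cup\{j\}},W)=d(K_U,P_UW)+1.$$

In the remaining case, the left side is still at least $d(K_U,P_UW)$. Thus $\varphi(U\cup\{j\})\ge\varphi(U)+1-\delta$. This contradicts (23), because $\delta\le1/10$.

*Step 6: The medians obey every likely equation.* Suppose that a linear functional on $\Lambda\times\mathbb F^{U'}$ vanishes on $K_{U'}$ with probability greater than $1/2$. Then it vanishes on $W_{U'}$. Otherwise, intersecting $W_{U'}$ with its kernel would lower the dimension by one and $g_{U'}$ by less than $1/2$. This would lower $c_{U'}$.

*Step 7: Gluing.* Choose a nonzero $(\boldsymbol\lambda,\mathbf y)\in X$. By Steps 3 and 5, for each $j\notin U$ there is a unique scalar $\bar u_j$ with $(\boldsymbol\lambda,\mathbf y,\bar u_j)\in W_{U\cup\{j\}}$. Setting $\bar{\mathbf u}_U:=\mathbf y$ completes these scalars to a vector $\bar{\mathbf u}\in\mathbb F^J$.

Let $U'\supseteq U$ with $|U'\setminus U|\le s$. By Step 3, $(\boldsymbol\lambda,\mathbf y)$ has a lift in $W_{U'}$. By Steps 4 and 5, the entry of this lift in each column $j\in U'\setminus U$ is $\bar u_j$. Thus

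$$(\boldsymbol\lambda,\bar{\mathbf u}_{U'})\in W_{U'}.\tag{24}$$

For $m\notin C$, take $U'$ to be the union of $U$ and the support of $\mathbf h_m$. The row $\mathbf h_m$ defines a functional that vanishes on $K_{U'}$ whenever $m\notin T$. This event has probability $1-r>1/2$. Step 6 and (24) give $\mathbf h_m\bar{\mathbf u}=0$. Hence $\bar{\mathbf u}\in\mathcal K(C)=\operatorname{span}(\mathbf u^C)$.

Likewise, let $\mathbf g_i$ be a row of $\mathbf G$, and take $U'$ to be the union of $U$ and its support. The functional $(\boldsymbol\mu,\mathbf u_{U'})\mapsto\mu_i-\mathbf g_i\mathbf u$ always vanishes on $K_{U'}$. Step 6 and (24) therefore give $\mathbf G\bar{\mathbf u}=\boldsymbol\lambda\in\Lambda$.

Since $\mathbf G\mathbf u^C\notin\Lambda$, we conclude that $\bar{\mathbf u}=\mathbf 0$. But then $(\boldsymbol\lambda,\mathbf y)=\mathbf 0$, a contradiction. ■

### C. Proof of Lemma 2

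Fix a subspace $\Lambda\subseteq\Lambda_0$ of dimension $k\ge1$. Put $Y:=\mathcal A(T)\cap\Lambda$ and $g(r):=\mathbb E_r\dim Y$. Let $\operatorname{Ent}$ denote Shannon entropy, and let $\psi(r)\le r\log(e/r)$ be the entropy of a Bernoulli variable with mean $r$.

*Step 1: The random subspace has low entropy.* Write $\xi_m$ for the indicator of $m\in T$, and $\xi_{-m}$ for all the other indicators. The chain rule gives a standard inequality of Han's type [18, Ch. 4]:

$$\operatorname{Ent}(Y)=\sum_m\big[\psi(r)-\operatorname{Ent}(\xi_m\mid Y,\xi_1,\dots,\xi_{m-1})\big]\le\sum_m\big[\psi(r)-\operatorname{Ent}(\xi_m\mid Y,\xi_{-m})\big].$$

The $m$th term on the right equals $\psi(r)$ times the probability that flipping $\xi_m$ changes $Y$. The two values of $Y$ are nested, so any change alters the dimension by at least one. Moreover, differentiating the product measure gives

$$g'(r)=\sum_m\mathbb E_r\big[\dim Y(T\cup\{m\})-\dim Y(T\setminus\{m\})\big].$$

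Hence $\operatorname{Ent}(Y)\le\psi(r)g'(r)$.

By (6),

$$\int_{r_0}^{r_1}\frac{dr}{\psi(r)}\ge\log\frac{\log(e/r_0)}{\log(e/r_1)}=L.$$

Since $g(r_1)-g(r_0)\le k$, there is a rate $\rho\in[r_0,r_1]$ at which $\operatorname{Ent}(Y)\le k/L$.

*Step 2: Some proper subspace is likely.* There is a subspace $\Lambda'\subsetneq\Lambda$ with

$$\mathbb P_\rho(Y=\Lambda')\ge e^{-9(k-\dim\Lambda')/L}.\tag{25}$$

Indeed, (9) gives $\mathbb E_\rho(k-\dim Y)\ge k/9$. If (25) failed for every proper subspace, we would have

$$\operatorname{Ent}(Y)>\frac9L\,\mathbb E_\rho(k-\dim Y)\ge\frac kL,$$

contrary to Step 1.

*Step 3: Induction.* We prove (10) for every subspace $\Lambda\subseteq\Lambda_0$ by induction on its dimension. The case of dimension zero is trivial.

Let $r\le r_0$, and take $\Lambda'$ from (25). The events $\{\mathcal A(T)\cap\Lambda\subseteq\Lambda'\}$ and $\{\mathcal A(T)\cap\Lambda'=\{\mathbf 0\}\}$ are both decreasing in $T$. Together they imply $\mathcal A(T)\cap\Lambda=\{\mathbf 0\}$. As $r\le\rho$, the first has $\mathbb P_r$-probability at least the right side of (25). The second is bounded by the induction hypothesis.

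Harris's inequality [19] states that decreasing events are nonnegatively correlated under a product measure. Therefore

$$\mathbb P_r\big(\mathcal A(T)\cap\Lambda=\{\mathbf 0\}\big)\ge e^{-9(k-\dim\Lambda')/L}\,e^{-9\dim\Lambda'/L}=e^{-9k/L}.\qquad■$$
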